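# A LIMIT ON BITS PER PARALLEL STEP IN NON-NEGATIVE DEBLURRING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brand and Chen solve non-negative quadratic programs with a parallel update whose stated asymptotic gain is a constant number of bits per step. This paper bounds how much faster arithmetic methods can be. Fix any non-negative rational blur kernel with at least three taps. Consider a machine with $p$ processors, $W$-bit range and comparisons, and no direct access to the digits of its input. On images of side at least $B$, it needs $\Omega(B/\log(pW))$ rounds to compute $B\le W$ bits of one deblurred pixel, in the worst case over signed data. This holds even if a round can solve a linear system. The bound is tight in this model for images of side $B$ and suitable polynomial $p$ and $W$. For machines with bit operations, we show that exact deblurring is P-complete with three or more taps and lies in NC otherwise.

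***Index Terms*—** non-negative least squares, deblurring, parallel lower bounds, P-completeness

## 1. INTRODUCTION

Non-negative deblurring is the problem

$$\min_x \|Ax-g\|_2^2\quad\text{s.t.}\quad x\ge0, \tag{1}$$

where $x$ is an image on $\Omega=\{1,\dots,N\}^d$, extended by zero, and $Ax=k*x$. The kernel $k$ is fixed, non-negative and rational. Its support $T$ is finite and nonempty, and the elements of $T$ are its *taps*. The data $g\in\mathbb R^{\Omega+T}$ may have either sign, as happens after background subtraction.

Put $Q=A^TA/\|k\|_2^2$ and $h=A^Tg/\|k\|_2^2$. Then Eq. (1) becomes

$$\min_x \tfrac12x^TQx-h^Tx\quad\text{s.t.}\quad x\ge0. \tag{2}$$

The Fourier transform of $k$ is nonzero almost everywhere, so $k*x\neq0$ for every nonzero $x\in\ell^2(\mathbb Z^d)$. Hence $Q\succ0$, and the optimum $x^*$ is unique.

Brand and Chen [1] split $Q$ and $h$ into differences of non-negative parts and iterate

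$$x_i\leftarrow x_i\,\frac{h_i^++(Q^-x)_i}{h_i^-+(Q^+x)_i}.$$

Their Theorem 1.2 states an asymptotic gain of a constant number of bits per parallel step. One might hope for much more from a small, well-conditioned blur. Newton-type methods eventually double their precision at each step, and without the constraint a single linear solve suffices. We show that in the worst case the gain per step is at most logarithmic.

We use a model that grants far more than the update needs. A *$(p,W)$-machine* starts with real registers holding $g$, where $\|g\|_\infty\le1$, and works for $R\ge1$ rounds.

- A round fills up to $p$ new registers. Each receives a quotient of two real polynomials in the earlier registers. Each polynomial has degree at most $W$, and its coefficients have absolute sum at most $2^W$.
- The sign of every new register is then tested. If its modulus is at most $2^{-W}$, either answer may be returned.
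- The polynomials may depend arbitrarily on earlier answers and on coins tossed in advance.
- In every run, registers have modulus at most $2^W$ and denominators have modulus at least $2^{-W}$.

Within this range, a multiplicative update takes one round and a projection takes two. A linear system of order $M$ takes one round by Cramer's rule when $W\ge M\log M$.

The machine *computes pixel $i$ to $B$ bits* if, for every input, with probability at least $2/3$ over the coins, the first register of the last round is within $2^{-B}$ of $x_i^*$ in every run. Logarithms are to base 2. The constants $C$, and those in asymptotic notation, depend only on $k$.

**Theorem 1.1** *Let $k$ have at least three taps, and let $N,W\ge B\ge2$. There is a pixel that no $(p,W)$-machine computes to $B$ bits in fewer than $B/(C\log(pW))$ rounds.*

Both the rate and the number of taps are sharp.

**Theorem 1.2** *Let $N=B\ge2$, $p\ge CB^{2d+1}$ and $W\ge CB$. A $(p,W)$-machine can compute all pixels to $B$ bits in $O(1+B/\log p)$ rounds. If $k$ has at most two taps, two rounds suffice.*

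The first bound matches Theorem 1.1 when $W\le p$. It is attained by extracting the digits of $g$ with comparisons and then looking up the answer. So in this model, arithmetic cannot improve on reading digits by more than a constant factor.

A digital computer already has the digits, but it must pay for the lookup. The next theorem shows that this cannot be done in polylogarithmic time with polynomially many processors, unless P = NC.

**Theorem 1.3** *Given $N$, rational data $g$ and a pixel $i$, consider deciding whether $x_i^*>0$.*

*(a) If $k$ has at most two taps, this problem, and computing $x^*$ exactly, are in NC.*

*(b) If $k$ has at least three taps, the problem is P-complete under NC reductions.*

*(c) Suppose $d=2$ and the bounding rectangle of $T$ has four distinct corners, all of them taps. Then the problem in the form of Eq. (2) stays P-complete when the entries of $h$ come from a fixed finite set.*

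These are worst-case statements about growing accuracy or exact solution. They do not exclude fast computation of a few bits, or superlinear convergence close enough to the optimum of a given instance. The proofs are in Appendices A–D.

## 2. RELATED WORK

The update of [1] is developed further in [2, 3]. Classical lower bounds for convex optimization, both sequential [4] and parallel [5], restrict access to the objective to an oracle. They do not apply to a method that knows $Q$ and can invert its submatrices.

The closest lower-bound method is Mulmuley's [6], extended in [7]. It turns a parametric problem with many breakpoints into a bound for parallel machines without bit operations. Because degrees can double at each step, $2^n$ breakpoints yield a time bound of order $\sqrt n$. We obtain $n/\log(pW)$ by counting zeros of bounded holomorphic functions in place of degrees. The price is bounded range and inexact comparisons, neither of which [6] assumes. Such comparisons follow Brattka and Hertling [8]. Our covering by discs is in the spirit of Yomdin's analytic reparametrization [9].

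Exponentially long solution paths are known for linear programs [10], including very sparse ones [11], for support vector machines [12], and for the Lasso [13]. Those constructions design the matrix. Here the matrix is a prescribed convolution, and only the data can be chosen. Like Telgarsky [14], we produce oscillations by iterating a tent map. The main work is to find that map inside every kernel with three or more taps.

Linear programming is P-hard [15]. Our encoding of a circuit in the digits of one number adapts an idea of Karloff and Ruzzo [16]. Splitting a tridiagonal problem at its zeros, which we do for two taps, also underlies the algorithm of [17].

## 3. IMAGE PROCESSING APPLICATIONS

### 3.1. Deblurring

Take the one-dimensional kernel $(\varepsilon,1,\varepsilon)$ with a small rational $\varepsilon>0$. Then $Q$ is pentadiagonal, and its condition number is at most $((1+2\varepsilon)/(1-2\varepsilon))^2$. For $N=B$, projected gradient descent delivers $B$ bits in $O(B)$ rounds. By Theorem 1.1, every machine with polynomial $p$ and $W$ needs $\Omega(B/\log B)$ rounds. This includes active-set and interior-point iterations built from the operations of Section 1.

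Path following is also slow here. By Lemma B.1, as $g$ moves along one line segment, $x^*$ can pass through $2^{\Omega(N)}$ affine pieces.

### 3.2. Super-Resolution

Consider the multi-frame model of [1] with magnification $m\ge2$ and decimation by $m\times m$ block averages. Suppose there is one frame for each of the $m^2$ whole-pixel displacements, and each frame records every block that meets the image. Stacking the frames gives Eq. (1) with the $m\times m$ box kernel. Theorems 1.1 and 1.3(b,c) therefore apply, even with perfect registration and magnification two.

## 4. SUMMARY

For every non-negative rational blur with three or more taps, a $(p,W)$-machine gains only $O(\log(pW))$ bits per round in the worst case, and the exact problem is P-complete. Both obstructions disappear with two taps. Our hard data have both signs, and we leave open the case $g\ge0$. We also leave open whether Theorem 1.1 holds with exact comparisons.

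## A. CONSTRUCTION OF HARD IMAGES

Assume that $k$ has at least three taps. Write $Q_{ij}=q(i-j)$ for $i,j\in\mathbb Z^d$, so that $q\ge0$ and $q(0)=1$.

### A.1. A pixel that reverses a signal

Order $\mathbb Z^d$ lexicographically. Choose taps $t_0<t_1<t_2$, with $t_0$ least and $t_2$ greatest. Put $u=t_1-t_0$ and $v=t_2-t_0$. Call pixel $iv$ *site* $2i$, and call pixel $iv+u$ site $2i+1$.

Sites three or more apart differ by more than $v$, so they are not coupled. On the sites, $Q$ is therefore pentadiagonal:

$$Q_{ii}=1,\qquad Q_{i,i+1}=a_i,\qquad Q_{i,i+2}=c.$$

Here $a_i=a:=q(u)$ for even $i$, and $a_i=b:=q(v-u)$ for odd $i$. The numbers $a,b,c$ are positive and rational. Positive definiteness gives $a,b<1$. The third tap gives $c=k(t_0)k(t_2)/\|k\|_2^2<1/2$.

This matrix has period two, and its $2\times2$ Fourier symbol is positive semidefinite. The symbol has diagonal entries $1+2c\cos\omega$ and off-diagonal modulus $|a+be^{\mathrm i\omega}|$. Taking $\omega=2\pi/3$ gives

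$$(1-c)^2\ge a^2+b^2-ab. \tag{3}$$

For a finite set $S$ of sites, let $G(S)$ be the (first, last) entry of the adjugate of the principal submatrix $Q_S$. For a single site, $G=1$.

**Lemma A.1** *There are a finite set $S$ of sites, with $\min S=0$ and $e=\max S$ even, and a site $o\in S\setminus\{0,e\}$ such that $G(S)\,G(S\setminus o)<0$.*

**Proof** If $\min S'=\max S+2$, a single entry $c$ couples $S$ to $S'$. Every nonzero term of the corner cofactor uses it, so

$$G(S\cup S')=-c\,G(S)G(S'). \tag{4}$$

We may thus ignore the parity of $e$. Appending $\{e+2,e+3\}$ changes that parity and multiplies both cofactors by the same nonzero number.

Let $G_\ell=G(\{0,\dots,\ell-1\})$, with $G_\ell=0$ for $\ell\le0$. Up to sign, $G_\ell$ is a Hessenberg determinant. Expansion along the last row gives, for $\ell\ge0$,

$$G_{\ell+2}=-\big(a_\ell G_{\ell+1}+cG_\ell+c^2a_{\ell-1}G_{\ell-1}+c^4G_{\ell-2}\big). \tag{5}$$

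With $\Sigma=a^2+b^2$, the first values are

$$G_1=1,\qquad G_2=-a,\qquad G_3=ab-c,\qquad G_4=2ac-a^2b-bc^2,$$
$$G_5=a^2b^2-3abc+c^2+c^2\Sigma-c^4.$$

Suppose the lemma fails. Delete site $\ell$ from $\{0,\dots,\ell+1\}$ and from $\{0,\dots,\ell+2\}$. By Eq. (4),

$$G_\ell G_{\ell+2}\le0\le G_\ell G_{\ell+3}\qquad(\ell\ge1). \tag{6}$$

In particular, $G_3\le0$ and $G_5\le0$.

*Case $G_3<0$.* Eq. (6) forces $G_5=0$. Write $ab=c(1-\delta)$ with $\delta>0$. Then $G_5=0$ reads $\Sigma=1-\delta-\delta^2+c^2$. Eq. (3) becomes $(1+\delta)(\delta-c)\ge0$, so $\delta\ge c$. Two more steps of Eq. (5) give

$$G_7=(2c-ab)(abc-c^2\Sigma)+c^4(c-ab)=c^3(\delta^2+\delta^3-c^2)>0.$$

Deleting site 3 from $\{0,\dots,6\}$ leaves the cofactor $-cG_3^2<0$. This contradicts the assumed failure.

*Case $G_3=0$.* Now $c=ab$, and Eq. (5) gives

$$G_4=a^2b(1-b^2),\qquad G_5=-a^2b^2(1-a^2)(1-b^2),\qquad G_6=-a^5b^2(1-2b^2),$$
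$$G_7=a^3b^3(1-a^2-b^2),\qquad G_8=-a^4b^3(1-2a^2)(1-b^2)^2.$$

Since $a,b\in(0,1)$ are rational, none of $G_2,G_4,G_5,G_6,G_8$ vanishes. Eq. (6) along the indices $2,4,6,8$ gives $G_8>0$. Along $2,5,8$ it gives $G_8<0$, a contradiction. ∎

### A.2. Iterating a tent map

**Lemma A.2** *There are constants $K\ne0$ and $\sigma=\pm1$ with the following property. For every integer $L\ge2$ there are rationals $\alpha,\beta\in[4,C]$ and $\eta\in[2^{-CL},1]$ for which the following holds for all $n\ge1$.*

*On a cube of side $O(nL)$ there are pixels $i_1,\dots,i_n$ and an affine map $\gamma\mapsto h$, defined for $\gamma\in[-1,1]^n$, with $\|h\|_\infty\le C$. Put*

$$V(s)=\max(\alpha s,-\beta s),\qquad z_0=0,\qquad z_j=K\eta^{-j}(x^*_{i_j}-1),\qquad s_j=z_{j-1}+\gamma_j.$$

*Then*

$$|z_j-V(s_j)|\le2^{-L}(1+|s_j|)\qquad(1\le j\le n). \tag{7}$$

*Each $x^*_{i_j}$ is $C$-Lipschitz in $\gamma$. One further pixel is positive exactly when $\sigma s_n>0$.*

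**Proof** A *block* is an even translate of $S$, and its *switch* is the copy of $o$. A *wire* consists of $m$ consecutive even sites. Form a chain of $n$ blocks alternating with $n+1$ wires, each piece starting two sites after the previous one ends.

We first study an auxiliary problem: minimize $\frac12\xi^TQ\xi-f^T\xi$ over vectors supported on the chain, requiring only the switches to be non-negative. The vector $f$ equals $\eta^j\gamma_j$ at the first site of block $j$ and vanishes elsewhere.

*Eliminating the wires.* Let $J_m$ be the tridiagonal matrix of a wire, with diagonal 1 and off-diagonal $c$. Since $c<1/2$, the ratios $\det J_m/\det J_{m-1}$ decrease from 1 to a limit above $1/2$. Put

$$\omega_i=-c(J_m^{-1})_{1i}=(-c)^i\det J_{m-i}/\det J_m,\qquad\text{so}\qquad c^i\le|\omega_i|\le(2c)^i. \tag{8}$$

Let $\xi^{(j)}\in\mathbb R^S$ hold the values on block $j$. Minimizing over the wires leaves

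$$\sum_{j=1}^n\Big(\tfrac12\xi^{(j)T}H\xi^{(j)}-\eta^j\gamma_j\xi^{(j)}_0\Big)-\epsilon\sum_{j<n}\xi^{(j)}_e\xi^{(j+1)}_0. \tag{9}$$

Here $\epsilon=-c\omega_m$, and $H$ is $Q_S$ with $c\omega_1$ added to its first and last diagonal entries.

As $m\to\infty$, $\omega_1$ tends to a limit of modulus below 1, and $H$ tends to a limit $H_\infty$. The quadratic form of $H_\infty$ equals $\|k*x\|_2^2/\|k\|_2^2$, where $x$ extends the block along two infinite wires by geometric tails with ratio $\lim\omega_1$. Hence $H_\infty\succ0$. Fix $\Lambda\ge1$ with $H\succeq I/\Lambda$ for all large $m$.

*One block.* Let $\Phi(s,s')$ minimize $\frac12\zeta^TH\zeta-s\zeta_0-s'\zeta_e$ subject to $\zeta_o\ge0$. This map is positively homogeneous and $\Lambda$-Lipschitz. Corner cofactors do not involve the two modified diagonal entries, so

$$\Phi_e(s,0)=\begin{cases}s\,G(S)/\det H&\text{if } s(H^{-1})_{o0}\ge0,\\ s\,G(S\setminus o)/\det H_{S\setminus o}&\text{if } s(H^{-1})_{o0}\le0.\end{cases}$$

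The two slopes have opposite signs by Lemma A.1. In particular $(H^{-1})_{o0}\ne0$. The same holds for $H_\infty$, so for large $m$ this entry has a constant sign $\sigma$.

Both slopes have nonzero limits. We can therefore fix an integer $K\ne0$ such that $K\Phi_e(s,0)=V(s)$ with $\alpha,\beta\in[4,C]$ for all large $m$. Choose the parity of $m$ so that $\eta:=\epsilon/K$ is positive, and take $m$ large enough that $\Lambda|K|\eta\le1/6$.

*The chain.* Write the auxiliary optimum as $\xi^{(j)}=\eta^j\zeta^{(j)}$, with $\zeta^{(0)}=\zeta^{(n+1)}=0$. Set $z_j=K\zeta^{(j)}_e$. Optimality within block $j$ gives

$$\zeta^{(j)}=\Phi\big(s_j,\;K\eta^2\zeta_0^{(j+1)}\big).$$

We claim that $\|\zeta^{(j)}\|_2\le2\Lambda(1+|s_j|)$. This is clear for $j=n$. If it holds for $j+1$, then

$$\|\zeta^{(j+1)}\|_2\le2\Lambda\big(2+|K|\,\|\zeta^{(j)}\|_2\big). \tag{10}$$

The Lipschitz bound now gives $\|\zeta^{(j)}\|_2\le\Lambda|s_j|+\frac19+\frac1{18}\|\zeta^{(j)}\|_2$, which proves the claim. Consequently

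$$|z_j-V(s_j)|\le\Lambda K^2\eta^2\|\zeta^{(j+1)}\|_2=O(\eta^2)(1+|s_j|).$$

By Eq. (8), a choice $m=\Theta(L)$ gives Eq. (7) and the bounds on $\eta$.

The Hessian of Eq. (9) is at least $\frac{5}{6\Lambda}I$, which gives Lipschitz dependence on $\gamma$. Since $\zeta^{(n)}=\Phi(s_n,0)$, the last switch is positive exactly when $\sigma s_n>0$.

*Restoring the constraints.* Eq. (10) gives $\|\zeta^{(j)}\|_2\le(6\Lambda|K|)^j$, so $|\xi_i|\le1$ on the blocks. Each wire value is $-c$ times the sum of its neighbours, so the same bound holds on the wires.

Let $F$ be the chain without its switches, and let $Y$ be the set of pixels off the chain. Put

$$h=f+Q\mathbf 1_F-2\|q\|_1\mathbf 1_Y,\qquad x=\xi+\mathbf 1_F. \tag{11}$$

Then $x\ge0$ and $Qx-h=Q\xi-f+2\|q\|_1\mathbf 1_Y$. This gradient vanishes on $F$. It is positive on $Y$, where $x=0$. At the switches it is non-negative and complementary to $x$. These are the KKT conditions of Eq. (2), so $x=x^*$. Take $i_j$ to be the last site of block $j$. ∎

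**Lemma A.3** *On a cube of side $N$, $A^T$ has a right inverse of norm $2^{O(N)}$.*

**Proof** Choose an integer linear functional $\phi$ with $\phi(t)>\phi(t_0)$ for all taps $t\ne t_0$. Seek $g$ supported on $\Omega+t_0$. Solve $\sum_tk(t)g_{i+t}=y_i$ for $g_{i+t_0}$ in decreasing order of $\phi(i)$. There are $O(N)$ levels, and each increases the bound on $g$ by at most a constant factor. ∎

## B. PROOF OF THE LOWER BOUND

**Lemma B.1** *Let $k$ have at least three taps, and let $n\ge1$ and $N\ge Cn$. There are a pixel $i$, a number $|\vartheta|\le1$, and a real affine family $g(\tau)$ with $\|g(\tau)\|_\infty\le1$ for complex $|\tau|\le8$, with the following property. There are points $-\frac12\le\tau_0<\dots<\tau_{2^n}\le\frac12$, at least $2^{-Cn}$ apart, at which $x_i^*-\vartheta$ alternates in sign and has modulus at least $2^{-Cn}$.*

**Proof** Apply Lemma A.2 with $L=2$ and $\gamma=(\tau,-1,\dots,-1)$, on a subcube $\Omega_0$ of side $O(n)$. Put $s_{n+1}=z_n-1$. Eq. (7) gives

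$$|s_j|\ge\tfrac12\ \Rightarrow\ s_{j+1}\ge\tfrac58,\qquad\qquad s_j=0\ \Rightarrow\ s_{j+1}\le-\tfrac34.$$

Suppose $s_j$ alternates in sign, with modulus at least $1/2$, at $2^{j-1}+1$ points of $[-\frac12,\frac12]$. This holds for $s_1=\tau$. By continuity, $s_j$ has a zero between each two consecutive points. Adding these zeros gives $2^j+1$ such points for $s_{j+1}$.

We end with $2^n+1$ points for $s_{n+1}$. They are $2^{-O(n)}$ apart because $s_{n+1}$ is $2^{O(n)}$-Lipschitz. Take $i=i_n$ and $\vartheta=1+\eta^n/K$, so that $x_i^*-\vartheta=\eta^ns_{n+1}/K$.

Lemma A.3 converts $h(\tau)$ into affine data of size $2^{O(n)}$ on $\Omega_0+T$. Set all remaining data to a negative constant. Every pixel outside the cube $\Omega_0$ has a tap landing outside $\Omega_0+T$. A constant of modulus $2^{O(n)}$ therefore makes $h\le0$ outside $\Omega_0$ for $|\tau|\le1$. Since $Q\ge0$ entrywise, the optimum on $\Omega_0$, extended by zero, is then optimal on $\Omega$.

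Finally, multiply $g$ and $\vartheta$ by a suitable factor $2^{-O(n)}$. This scales $x^*$ by the same factor. ∎

**Proof of Theorem 1.1** Since $R\ge1$, we may assume that $B$ is large. Apply Lemma B.1 with $n=\lfloor(B-1)/C\rfloor$. The points $\tau_l$ are then at least $2^{-W}$ apart. If an output $y$ is accurate at $\tau_l$, then $y-\vartheta$ has the sign of $x_i^*-\vartheta$ and modulus at least $2^{-W}$.

Call a consecutive pair of points *good* if every run is accurate at both. Each pair is good with probability at least $1/3$. Fix the coins so that at least $2^n/3$ pairs are good.

For a disc $D\subset\mathbb C$, let $\lambda D$ be its concentric dilation by $\lambda$. We use Jensen's formula, Harnack's inequality and the two-constants theorem [18]. The first gives:

(J) If $\psi$ is holomorphic on $D$, $|\psi|\le2^U$ there, and $|\psi|\ge2^{-U}$ at some point of $\frac14D$, then $\psi$ has at most $4U$ zeros in $\frac14D$.

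Indeed, if $D$ has radius $r$, apply Jensen's formula about that point with radii $r/2$ and $3r/4$. The count is at most $2U/\log(3/2)$.

A *cell at time $j$* consists of an open disc $D\subseteq\{|\tau|<8\}$ with real centre and a list of test answers for the first $j$ rounds, such that:

- the answers are permitted for every real $\tau\in D$;
- along these answers, every register extends holomorphically to $D$ with modulus at most $2^{2W}$.

Its *core* is $\frac18D$. The disc $|\tau|<8$ is a cell at time 0, and its core contains every $\tau_l$.

*Claim.* Given a cell $D$ at time $j<R$, there are $O(pW^4)$ cells at time $j+1$ whose cores cover all but $O(pW^2)$ of the points $\tau_l\in\frac18D$.

*Counting zeros.* The answers fix the quotients $P/P'$ of the next round. As functions of $\tau$, both $P$ and $P'$ are holomorphic on $D$ and bounded by $2^{W+2W^2}\le2^{3W^2}$.

Call a quotient *negligible* if its modulus is at most $2^{-W}$ at all real points of $\frac14D$. Fact (J), with $U=3W^2$, applies to every denominator. It also applies to the numerator of every non-negligible quotient, since that numerator exceeds $2^{-2W}$ in modulus somewhere in $\frac14D$. Let $Z$ collect the zeros of all these functions in $\frac14D$. Then $|Z|\le24pW^2$.

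*Making new cells.* Let $E\subseteq\frac14D$ be an open disc with real centre that avoids $Z$. On its real diameter each non-negligible quotient has constant sign, and we answer its test with that sign. For negligible quotients we answer "positive". These answers are permitted along the whole diameter.

The function $3W^2-\log|P'|$ is non-negative and harmonic on $E$, and it is at most $4W^2$ at the centre. By Harnack's inequality it is at most $12W^2$ on $\frac12E$. Hence $\log|P/P'|\le12W^2$ on $\frac12E$. On the real diameter, the range condition gives $\log|P/P'|\le W$.

In a half-disc, the harmonic measure of the arc at relative distance $\lambda$ from the centre is at most $\frac4\pi\arctan\lambda\le2\lambda$. Apply the two-constants theorem to each half of $\frac12E$. It gives

$$\log|P/P'|\le W+24\lambda W^2\quad\text{on }\tfrac\lambda2E.$$

Taking $\lambda=1/(24W)$ shows that $\frac1{48W}E$ is a cell at time $j+1$. Its core is $\frac1{384W}E$.

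*Covering.* Discard the points $\tau_l$ at distance less than $2^{-W-1}$ from $Z$. By their separation, there are at most $|Z|$ of them. For each remaining $\tau_l\in\frac18D$, take $E$ with centre $\tau_l$ and radius

$$r_l=\min\big(r/8,\ \operatorname{dist}(\tau_l,Z)\big),$$

where $r$ is the radius of $D$.

Put the points with $r_l=r/8$ in one class. Classify the others by a nearest zero and by $\lfloor\log r_l\rfloor\in[-W-1,0]$. There are $O(pW^3)$ classes. Each has a scale $\rho$ such that its diameter is at most $4\rho$ and all its radii $r_l$ are at least $\rho$. A maximal $\rho/(384W)$-separated subset of the class has $O(W)$ points, and their cores cover the class. This proves the claim.

Applying the claim $R$ times gives at most $(CpW^4)^R$ final cells. Their cores cover all but $(CpW^4)^R$ of the points.

If a final core contains a good pair, then (J) with $U=3W$ shows that $y-\vartheta$ has at most $12W$ zeros in it. Every good pair in the core encloses such a zero, so there are at most $12W$ of these pairs. Each core also has at most one pair whose left point is inside and whose right point is outside. All other good pairs have an uncovered left point. Hence

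$$2^n/3\le(12W+2)(CpW^4)^R.$$

Since $n=\Omega(B)$ and $R\ge1$, it follows that $R=\Omega(B/\log(pW))$. ∎

## C. PROOF OF THE UPPER BOUNDS

We use the standard facts that rational arithmetic, linear systems and directed reachability are in NC [19].

**Proof of Theorem 1.3(a)** With at most two taps, $Q$ is a direct sum of tridiagonal matrices of order $M\le N$. Consider one of them, and add dummy zeros at positions $0$ and $M+1$.

For each $0\le i<j\le M+1$, set $x_i=x_j=0$ and solve $(Qx-h)_l=0$ for $i<l<j$. Keep $(i,j)$ as a vertex if all these $x_l$ are positive. Draw an edge from $(i,j)$ to $(j,l)$ if the two solutions give a non-negative gradient at $j$.

Paths from a vertex $(0,\cdot)$ to a vertex $(\cdot,M+1)$ correspond bijectively to KKT points. There is thus exactly one such path. Reachability identifies its vertices, and these give $x^*$. ∎

**Proof of Theorem 1.2** Suppose first that $k$ has at most two taps. The preceding algorithm tests $O(N^{d+2})$ linear functions of $g$. The off-diagonal entries of $Q$ are at most $1/2$, so $\|Q^{-1}\|_2=O(N^2)$ and all coefficients are polynomially bounded.

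In round one, test each of these functions after adding $2^{1-W}$. The true path passes. In round two, output the vector $x$ of any path that passes. Then $x$ and $w=Qx-h$ are complementary, and their entries are at least $-3\cdot2^{-W}$. Their positive parts satisfy the KKT conditions for a vector $h'$ with $\|h'-h\|_\infty=O(2^{-W})$. The error is therefore $N^{O(1)}2^{-W}\le2^{-B}$.

Now let $k$ have at least three taps. There are at most $\sqrt p$ data entries. In each round, compare each entry with $\lfloor\sqrt p\rfloor$ equally spaced thresholds. An interval of uncertainty of length $\lambda$ shrinks to length at most $\lambda/\sqrt p+2^{1-W}$.

Since $Ax^*$ is the projection of $g$ onto a convex cone, Lemma A.3 shows that $x^*$ is $2^{O(N)}$-Lipschitz in $g$. So $O(1+B/\log p)$ rounds determine $x^*$ to within $2^{-B}$. A last round outputs constants chosen from the answers. ∎

## D. PROOF OF P-COMPLETENESS

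**Proof of Theorem 1.3(b)** Rational convex quadratic programs can be solved exactly in polynomial time [20]. For hardness we reduce from the P-complete problem of evaluating a topologically ordered circuit of two-input NAND gates [19].

*Conditional subtraction.* Put $\kappa=\beta/(\alpha+\beta)$. For $w>0$, let *move* $(\theta,w)$ be the partial map

$$y'=\begin{cases}y&\text{if }y\le\theta,\\ y-w&\text{if }\theta-\kappa w\le y-w\le\theta.\end{cases}$$

Since $\alpha\kappa=\beta(1-\kappa)$, both cases give

$$V\big(V(y-\theta-(1-\kappa)w)-\alpha\kappa w\big)=\alpha\beta(\theta-y').$$

If $y'\ge0$, subtracting $\alpha\beta\theta$ and applying $V$ once more gives $\alpha\beta^2y'$. By homogeneity, for any known $\lambda>0$, three maps of the form $z\mapsto V(z+\gamma)$ send $\lambda y$ to $\alpha\beta^2\lambda y'$.

*Gates.* Let the circuit have $M$ gates. Fix an integer $\rho$ with $\rho\ge1+4/\kappa$ for all $\alpha,\beta\in[4,C]$. For $i\ge j$, let $D_{ij}$ be 2 minus the number of inputs of gate $i$ that are false constants or false gates of index below $j$. Gate $j$ is false exactly when $D_{jj}=2$. Put

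$$y_j=\sum_{i\ge j}D_{ij}\rho^{-i},\qquad\text{so that}\qquad 0\le y_{j+1}\le\tfrac\kappa2\rho^{-j}.$$

Let $m_{ij}$ count the inputs of gate $i$ that are wired to gate $j$. Apply to $y_j$ the move with

$$\theta=(1+\tfrac\kappa2)\rho^{-j},\qquad w=\rho^{-j}+\sum_{i>j}m_{ij}\rho^{-i}.$$

If $D_{jj}\le1$, then $y_j=D_{jj}\rho^{-j}+y_{j+1}\le\theta$. If $D_{jj}=2$, then $y_j-w=\rho^{-j}+y_{j+1}\in[\theta-\kappa w,\theta]$. In both cases the result is $\min(D_{jj},1)\rho^{-j}+y_{j+1}$. The move $(\frac\kappa2\rho^{-j},\rho^{-j})$ then produces $y_{j+1}$.

The number $y_1$ and all the moves can be written down without evaluating the circuit. Add $\lambda y_1$ to the first offset, process gates $1,\dots,M-1$, and use one last offset to subtract the scaled value of $\frac32\rho^{-M}$. This takes $n=6M-5$ offsets. With exact tent maps, $s_n$ is a positive multiple of $D_{MM}-\frac32$.

Choose $\lambda=2^{-O(n)}$ so that all offsets and all exact $s_j$ lie in $[-\frac12,\frac12]$. The exact $s_n$ has modulus at least $2^{-O(n)}$. Since $V$ is $C$-Lipschitz, the errors in Eq. (7) change it by at most $2^{O(n)-L}$. These constants do not depend on $L$, so a choice $L=O(n)$ preserves the sign.

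The last switch thus reports the value of the circuit. We first negate the circuit if $\sigma$ requires it. The vector $h$ and the data $g=AQ^{-1}h$ are computable in NC. ∎

**Proof of Theorem 1.3(c)** In Eq. (11), only the entries $\eta^j\gamma_j$ of $f$ fail to come from a fixed finite set. We replace each of them by bounded integers on a side wire.

Translate the bounding rectangle to $[0,m_1]\times[0,m_2]$, and measure the two coordinates in units of $m_1$ and $m_2$. Take $v=(1,1)$ and $u=(0,1)$. To the first pixel $(i,i)$ of each block, attach the unconstrained pixels $(i+l,i-l)$ for $1\le l\le\ell$.

Pixels that are two or more units apart in either coordinate are not coupled. Each side wire therefore touches only the first pixel of its own block. Its matrix $J'$ is tridiagonal with off-diagonal $c'=q((1,-1))\in(0,\frac12)$. Define $\omega'_l$ from $J'$ as in Eq. (8).

Eliminating the side wire adds $c'\omega_1'$ to $H_{00}$. The corner cofactors are unchanged, and the limit of $H$ as $m,\ell\to\infty$ is positive definite by the same argument with a third tail. So the analysis of Lemma A.2 holds uniformly for large $m$ and $\ell$. A linear term $f'$ on the side wire contributes $-c'(J'^{-1}f')_1$ to the linear term at the block's first pixel.

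To approximate a target $\mu\in[-1,1]$, we use lattice rounding in the manner of [21]. Let $f^0$ vanish except for its last entry $\lfloor\mu/\omega'_\ell\rfloor$, and put $w=J'^{-1}f^0$. Then

$$|-c'w_1-\mu|\le(2c')^\ell.$$

Let $\Delta$ be the denominator of $c'$. Put $\tilde w_1=0$, and for $l\ge2$ let $\tilde w_l$ be a multiple of $\Delta$ nearest to $w_l$. Define

$$f'=f^0-J'\tilde w=J'(w-\tilde w).$$

The first expression shows that $f'$ is integral. The second shows that $f'$ is bounded by a constant and that $(J'^{-1}f')_1=w_1$. All of this is computable in NC.

With $\ell=O(nL)$, every offset $\gamma_j$ is realized to within $2^{-L}$, which the error estimate in part (b) tolerates. By diagonal dominance, the auxiliary optimum is bounded on the side wires too, say by a fixed integer $M_0\ge1$. Count the side wires as part of $F$, and replace Eq. (11) by

$$h=f+M_0\big(Q\mathbf 1_F-2\|q\|_1\mathbf 1_Y\big),\qquad x=\xi+M_0\mathbf 1_F.$$

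The KKT check is unchanged. The entries of $f$ are now bounded integers, and those of $Q\mathbf 1_F$ are subset sums of the values of $q$. So $h$ takes values in a fixed finite set. ∎

## E. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011, pp. 2261–2264.

[2] S. Di Cairano, M. Brand, and S. A. Bortoff, "Projection-free parallel quadratic programming for linear model predictive control," *Int. J. Control*, 2013.

[3] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

[4] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[5] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[6] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Computing*, vol. 28, 1999.

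[7] L. Pellissier and T. Seiller, "PRAMs over integers do not compute maxflow efficiently," arXiv:1811.06787, 2018.

[8] V. Brattka and P. Hertling, "Feasible real random access machines," *J. Complexity*, vol. 14, 1998.

[9] Y. Yomdin, "Analytic reparametrization of semi-algebraic sets," *J. Complexity*, vol. 24, 2008.

[10] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[11] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, "Large shadows from sparse inequalities," arXiv:1308.2495, 2013.

[12] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Computational Geometry*, vol. 3, pp. 168–195, 2012.

[13] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[14] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

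[15] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters*, vol. 8, 1979.

[16] H. J. Karloff and W. L. Ruzzo, "The iterated mod problem," *Information and Computation*, vol. 80, 1989.

[17] B. Gärtner and M. Sprecher, "A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem," arXiv:1112.0217, 2011.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[20] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.

[21] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.
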